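\documentclass{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\newcommand{\dU}{\operatorname{dCovU}^2_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title[Bounds for the unbiased distance covariance]{Sharp bounds for the unbiased distance covariance of bounded samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The unbiased estimator of squared distance covariance is bounded in terms of the sample size $n$ and the two sample diameters. Its maximum is found for every $n\geq4$. For Euclidean samples of diameters at most one and sufficiently large $n$, the estimator is shown to be at least $-(\sqrt n-1)/((\sqrt n+1)(n-3))$. Equality holds exactly for the Cartesian product of two regular simplices with $\sqrt n$ vertices and unit edges. With the dimensions unrestricted, the Euclidean minimum is $-1/n+2n^{-3/2}+O(n^{-7/4})$. Over metric spaces of negative type the minimum is instead $-1/n+\Theta(n^{-5/3})$, and for large $n$ the Euclidean bound fails even in spaces of strong negative type. For real-valued samples a lower bound is given that holds for every $n\geq4$ and is attained when four divides $n$.
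\end{abstract}

\maketitle

\section{Introduction}

Distance covariance is a measure of dependence between random vectors that vanishes exactly under independence \cite{SRB07}. Its square has an unbiased estimator \cite{SR13,SR14}, which is a U-statistic of order four \cite{HS16}. Given a sample $(x_1,y_1),\dots,(x_n,y_n)$ with $n\geq4$, let $a_{ij}=|x_i-x_j|$ and $b_{ij}=|y_i-y_j|$. With a dot denoting summation over an index, put
\[
 \widetilde A_{ij}=a_{ij}-\frac{a_{i\cdot}+a_{\cdot j}}{n-2}+\frac{a_{\cdot\cdot}}{(n-1)(n-2)},\qquad i\neq j,
\]
and define $\widetilde B_{ij}$ from $b$ in the same way. The estimator is
\[
 \dU=\frac1{n(n-3)}\sum_{i\neq j}\widetilde A_{ij}\widetilde B_{ij}.
\]
The definition makes sense in any pair of metric spaces. For discrete metrics it gives the U-statistic behind the USP test for contingency tables \cite{BS21}.

\c{C}amk{\i}ran \cite{Cam} proved that the largest squared distance covariance compatible with support diameters $\mathcal A$ and $\mathcal B$ is $\mathcal A\mathcal B/4$; for a related extremal property of two-point laws see \cite{ERV20}. The biased V-statistic therefore lies in $[0,\mathcal A\mathcal B/4]$. The unbiased estimator can leave this interval at both ends. An example in \cite{Cam} with $n=4$ has the value $2\mathcal A\mathcal B/3$, and in the simulations of \cite{MJC} about three fifths of the estimates under independence are negative.

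This raises the question of which interval should take the place of $[0,\mathcal A\mathcal B/4]$, and in particular how negative the estimator can be. We know of no earlier sharp bound at either end. For $\mathcal A,\mathcal B>0$ let $\mathscr S_n(\mathcal A,\mathcal B)$ be the class of samples of size $n$, in Euclidean spaces of any dimensions, with $\max a_{ij}\leq\mathcal A$ and $\max b_{ij}\leq\mathcal B$. The upper end is attained on two points and does not depend on the geometry.

\begin{theorem}\label{thm:max}
Let $n\geq4$ and $h=\lceil n/2\rceil$. Then
\[
 \max_{\mathscr S_n(\mathcal A,\mathcal B)}\dU=\frac{h(h-1)}{(2h-1)(2h-3)}\,\mathcal A\mathcal B.
\]
The same quantity bounds $|\dU|$ for samples of diameters at most $\mathcal A$ and $\mathcal B$ in arbitrary metric spaces.
\end{theorem}

Thus the example of \cite{Cam} is extremal, and $\mathcal A\mathcal B/4$ is exceeded at every sample size. Our main result concerns the lower end, where the extremal samples grow in dimension with $n$.

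\begin{theorem}\label{thm:min}
The following hold on $\mathscr S_n(\mathcal A,\mathcal B)$.
\begin{enumerate}[label=(\roman*)]
\item For every $n\geq4$ we have $\dU>-\mathcal A\mathcal B/(n-3)$.
\item There is an absolute constant $n_0$ such that for $n\geq n_0$
\[
 \dU\geq-\frac{\sqrt n-1}{(\sqrt n+1)(n-3)}\,\mathcal A\mathcal B.
\]
For such $n$, equality holds if and only if $n=k^2$ for an integer $k$ and the sample consists of all pairs $(\xi_r,\eta_s)$, where $\xi_1,\dots,\xi_k$ and $\eta_1,\dots,\eta_k$ are the vertices of regular simplices with edge lengths $\mathcal A$ and $\mathcal B$.
\item As $n\to\infty$ through all integers,
\[
 \min_{\mathscr S_n(\mathcal A,\mathcal B)}\dU=\Bigl(-\frac1n+\frac2{n^{3/2}}+O(n^{-7/4})\Bigr)\mathcal A\mathcal B.
\]
\end{enumerate}
\end{theorem}

A metric space has \emph{negative type} if the distance matrix $a$ of every finite subset satisfies $w^{\mathsf T}aw\leq0$ whenever $\sum w_i=0$. A finite space has \emph{strong negative type} if the inequality is strict for $w\neq0$. Lyons \cite{Lyo13} extended the basic theory of distance covariance to spaces of strong negative type, and the bound of \cite{Cam} holds there too. Theorem~\ref{thm:min}(ii) does not extend in this way.

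\begin{theorem}\label{thm:negative}
Consider samples of diameters at most $\mathcal A$ and $\mathcal B$ in arbitrary metric spaces of negative type. Theorem~\ref{thm:min}(i) remains valid. There are absolute constants $c_1,c_2>0$ such that for all sufficiently large $n$
\[
 -\frac1n+\frac{c_1}{n^{5/3}}\leq\frac{\min\dU}{\mathcal A\mathcal B}\leq-\frac1n+\frac{c_2}{n^{5/3}}.
\]
The upper estimate is witnessed by samples in finite spaces of strong negative type.
\end{theorem}

The square root in Theorem~\ref{thm:min} comes from comparing entrywise nonnegativity with the nonnegativity of the trace of a product of positive semidefinite matrices. This comparison is familiar from Lov\'asz's inequality $\vartheta(G)\vartheta(\overline G)\geq n$ \cite{Lov79}. It settles the case of distance matrices with constant row sums, but Theorem~\ref{thm:negative} shows that it cannot settle the general case. For Euclidean samples we pass to contingency tables by means of random partitions and then use the integrality of the cell counts.

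Theorems~\ref{thm:max}, \ref{thm:min}, and \ref{thm:negative} are proved in Sections~\ref{sec:max}, \ref{sec:min}, and \ref{sec:negative} respectively. Section~\ref{sec:real} treats real-valued samples.

We use the following notation. By homogeneity we take $\mathcal A=\mathcal B=1$ in all proofs. Let $\one$ be the vector of ones and set
\[
 T=T(a,b)=n(n-3)\dU,\qquad P=\one\one^{\mathsf T}-a,\qquad Q=\one\one^{\mathsf T}-b.
\]
The row sums of symmetric matrices $P,Q,F,G$ are written $p_i,q_i,f_i,g_i$, and their averages are written $\bar p,\bar q,\bar f,\bar g$. With $H=I-\one\one^{\mathsf T}/n$ define the bilinear forms
\[
 V(F,G)=\tr(HFHG),\qquad \Gamma(F,G)=\sum_if_ig_i-n\bar f\bar g,
\]
and abbreviate $V=V(P,Q)$ and $\Gamma=\Gamma(P,Q)$. The symbol $\leq$ between matrices is entrywise and $\preceq$ is the positive semidefinite order. Negative type gives $HPH\succeq0$ and $HQH\succeq0$, and hence $V\geq0$. Euclidean spaces have negative type \cite{Sch38}. A \emph{partition matrix} is the $0$--$1$ matrix of an equivalence relation on $\{1,\dots,n\}$. Asymptotic notation refers to $n\to\infty$ and is uniform over the samples considered.

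\section{Proof of Theorem~\ref{thm:max}}\label{sec:max}

We start from the formula of Huo and Sz\'ekely \cite{HS16}
\[
 T=\sum_{i\neq j}a_{ij}b_{ij}-\frac2{n-2}\sum_ia_{i\cdot}b_{i\cdot}+\frac{a_{\cdot\cdot}b_{\cdot\cdot}}{(n-1)(n-2)}.
\]
In terms of $P$ and $Q$ it reads
\begin{equation}\label{eq:T1}
 T=\sum_{i\neq j}P_{ij}Q_{ij}-\frac{2\Gamma}{n-2}-\frac n{n-1}(\bar p-1)(\bar q-1).
\end{equation}
Since $V=n+\sum_{i\neq j}P_{ij}Q_{ij}-2\Gamma/n-\bar p\bar q$, we also have
\begin{equation}\label{eq:T2}
 T=V-\frac{(n-\bar p)(n-\bar q)}{n-1}-\frac{4\Gamma}{n(n-2)}.
\end{equation}
Define $\delta(a)=n(n-1)/4-T(a,a)$ and $z_i=p_i-(n+1)/2$. Rearranging \eqref{eq:T1} gives
\begin{equation}\label{eq:deficit}
 \delta(a)=\sum_{i\neq j}a_{ij}(1-a_{ij})+\frac{2(n-1)\sum_iz_i^2-(\sum_iz_i)^2}{(n-1)(n-2)}.
\end{equation}
The last fraction is nonnegative by the Cauchy--Schwarz inequality. Set
\[
 \delta_n=\frac n{4(n-1)}\quad(n\text{ even}),\qquad \delta_n=\frac{3(n-1)}{4(n-2)}\quad(n\text{ odd}).
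\]
Note that $\delta_n\leq1$ for $n\geq4$.

\begin{lemma}\label{lem:partition-max}
If $P$ is a partition matrix then $\delta(a)\geq\delta_n$. Equality holds for a partition into two classes of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.
\end{lemma}

\begin{proof}
Here $p_i$ is the size of the class containing $i$. If exactly $\nu$ of the $z_i$ are nonzero, then \eqref{eq:deficit} and the Cauchy--Schwarz inequality give
\[
 \delta(a)\geq\frac{2(n-1)-\nu}{(n-1)(n-2)}\sum_iz_i^2.
\]
For even $n$ we have $\nu=n$ and $|z_i|\geq1/2$, which proves the bound. For odd $n$ the $z_i$ are integers, so $\sum z_i^2\geq\nu$. At most one class has size $(n+1)/2$, so $(n-1)/2\leq\nu\leq n$. In this range $\nu(2(n-1)-\nu)\geq3(n-1)^2/4$, which again proves the bound. For the stated two-class partition every step is an equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
The form $T$ is positive semidefinite, so $|T(a,b)|^2\leq T(a,a)T(b,b)$. The distance matrices of samples of diameter at most one form the polytope defined by $0\leq a_{ij}\leq1$ and the triangle inequalities. The convex function $T(a,a)$ attains its maximum at a vertex $a$ of this polytope.

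Suppose that $\delta(a)<\delta_n$. Round each entry of $a$ to a nearest integer to obtain $a^*$. Since $|a_{ij}-a^*_{ij}|\leq2a_{ij}(1-a_{ij})$, equation \eqref{eq:deficit} yields
\[
 \sum_{i<j}|a_{ij}-a_{ij}^*|\leq\delta(a)<1.
\]
Each defining inequality has coefficients in $\{0,\pm1\}$ and an integer constant term. Its slack at $a^*$ is thus an integer that differs from its slack at $a$ by less than one. Every inequality that is tight at $a$ is therefore tight at $a^*$. As $a$ is a vertex, $a=a^*$. By the triangle inequality $P$ is then a partition matrix, contradicting Lemma~\ref{lem:partition-max}.

It follows that
\[
 |T(a,b)|\leq\frac{n(n-1)}4-\delta_n=n(n-3)\frac{h(h-1)}{(2h-1)(2h-3)}.
\]
By Lemma~\ref{lem:partition-max}, equality holds for the sample consisting of $h$ copies of $(0,0)$ and $n-h$ copies of $(1,1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:min}}\label{sec:min}

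The first two lemmas use only negative type and will be needed again in Section~\ref{sec:negative}.

\begin{lemma}\label{lem:apriori}
If $a$ and $b$ have negative type and $n\geq4$, then $T>-n$. If moreover $T\leq-n+2\sqrt n$, then $\bar p+\bar q=O(n^{3/4})$.
\end{lemma}

\begin{proof}
From $P_{ii}=1$ and $(HPH)_{ii}=1-2p_i/n+\bar p/n\geq0$ we obtain
\begin{equation}\label{eq:rowbound}
 1\leq p_i\leq\frac{n+\bar p}2.
\end{equation}
Summing $(p_i-1)((n+\bar p)/2-p_i)\geq0$, as in the Bhatia--Davis inequality \cite{BD00}, gives $\Gamma(P,P)\leq n(\bar p-1)(n-\bar p)/2$. The same holds for $Q$. We have $V\geq0$ and $2\Gamma\leq\Gamma(P,P)+\Gamma(Q,Q)$, so \eqref{eq:T2} implies $-2T\leq\chi(\bar p)+\chi(\bar q)$, where
\begin{align*}
 \chi(x)&=\frac{(n-x)^2}{n-1}+\frac{2(x-1)(n-x)}{n-2}\\
 &=n-1-\frac{(x-1)^2}{n-1}+\frac{2(x-1)(n-x)}{(n-1)(n-2)}.
\end{align*}
The last term is at most $(n-1)/(2(n-2))\leq3/4$. Hence
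\[
 T\geq-n+\frac14+\frac{(\bar p-1)^2+(\bar q-1)^2}{2(n-1)},
\]
and both claims follow.
\end{proof}

\begin{lemma}\label{lem:rows}
Let $\epsilon=10^{-4}$, and let $a$ and $b$ have negative type with $\bar p,\bar q\leq\epsilon n$. Let $F$ and $G$ be symmetric matrices with $0\leq F\leq P$ and $0\leq G\leq Q$ whose row sums are all at most $\epsilon n$. Put $d=\bar p+\bar q-\bar f-\bar g$. Then
\[
 \Gamma\leq\Gamma(F,G)+\frac{n^2d}6.
\]
\end{lemma}

\begin{proof}
The matrix $R=(P-F)+(Q-G)$ is symmetric with entries in $[0,2]$. Its row sums $r_i$ add up to $nd$ and are at most $(1+\epsilon)n$ by \eqref{eq:rowbound}. Since $\bar p\bar q\geq\bar f\bar g$,
\[
 \Gamma-\Gamma(F,G)\leq\sum_i(p_iq_i-f_ig_i)\leq\epsilon n^2d+\frac14\sum_ir_i^2.
\]
Let $S=\{i:r_i>n/20\}$. Then $|S|\leq20d$ and $d\leq2\epsilon n$. By symmetry
\[
 2\sum_{i\in S}r_i\leq\sum_{i,j}R_{ij}+\sum_{i,j\in S}R_{ij}\leq nd+2|S|^2\leq(1+1600\epsilon)nd.
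\]
Treating $S$ and its complement separately, we get
\[
 \Gamma-\Gamma(F,G)\leq\Bigl(\epsilon+\frac1{80}+\frac{(1+\epsilon)(1+1600\epsilon)}8\Bigr)n^2d\leq\frac{n^2d}6.\qedhere
\]
\end{proof}

The next lemma is an inequality for contingency tables. It matters that the error is linear in $V(F,G)$, because this allows us to average over partitions.

\begin{lemma}\label{lem:tables}
If $F$ and $G$ are convex combinations of partition matrices, then
\[
 n+\frac{\max\{\Gamma(F,G),0\}}n\leq\bar f\bar g+109\,V(F,G).
\]
\end{lemma}

\begin{proof}
The claim is a pair of inequalities that are preserved by convex combinations in each argument. We may therefore assume that $F$ and $G$ are partition matrices. Let $n_{rs}$ be their contingency table, with positive margins $\alpha_r$ and $\beta_s$. Put $m_{rs}=\alpha_r\beta_s/n$, $e_{rs}=n_{rs}-m_{rs}$, and $v=V(F,G)$. Omitting the subscripts in sums over cells, we have
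\[
 n=\sum m,\qquad \bar f\bar g=\sum m^2,\qquad v=\sum e^2,\qquad \frac{\Gamma(F,G)}n=\sum em.
\]
If $\bar f\bar g\geq2n$, the claim follows from $|\sum em|\leq(\bar f\bar g+v)/2$. Assume $\bar f\bar g<2n$.

Let $Z$ be the sum of $m_{rs}$ over the empty cells. We first show that
\begin{equation}\label{eq:empty}
 Z\leq36v.
\end{equation}
Let $Z_r$ and $v_r$ be the contributions of row $r$ to $Z$ and $v$. Each row of $(e_{rs})$ sums to zero, so its entries in the occupied cells sum to $Z_r$. There are at most $\alpha_r$ such cells, whence $Z_r^2\leq\alpha_rv_r$. Call the row \emph{sparse} if $Z_r>\alpha_r/2$. A sparse row has $Z_r\leq2v_r$, so sparse rows contribute at most $2v$ to $Z$. The same is true of sparse columns, defined analogously. If row $r$ is not sparse then
\[
 \frac n2\leq\sum_{s:\,n_{rs}>0}\beta_s\leq\Bigl(\alpha_r\sum_s\beta_s^2\Bigr)^{1/2}=(\alpha_rn\bar g)^{1/2},
\]
so $\alpha_r\geq n/(4\bar g)$. Likewise $\beta_s\geq n/(4\bar f)$ if column $s$ is not sparse. An empty cell in such a row and column has $m\geq n/(16\bar f\bar g)>1/32$, and hence $m\leq32m^2=32e^2$. This proves \eqref{eq:empty}.

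In an occupied cell $1-m\leq e$, because the count is at least one. Therefore
\[
 m(1-m)\leq e-(1-m)^2,\qquad em=e+e(m-1)\leq e+(1-m)^2+\frac{e^2}4.
\]
In an empty cell $m(1-m)\leq m$ and $em\leq0$. The sum of $e$ over all occupied cells is $Z$. Summing over the table gives
\[
 n-\bar f\bar g\leq2Z,\qquad n-\bar f\bar g+\frac{\Gamma(F,G)}n\leq3Z+\frac v4.
\]
Now apply \eqref{eq:empty}.
\end{proof}

Euclidean geometry enters only through the following lemma. Writing a kernel as the probability that two points share a cell of a random partition is a standard device; see for example \cite{RR07}. We condition the partition so that the resulting matrix lies entrywise below $P$.

\begin{lemma}\label{lem:random}
Let $a$ be Euclidean. There is a convex combination $F$ of partition matrices such that
\begin{enumerate}[label=(\roman*)]
\item $F\leq P$, and $F_{ij}<P_{ij}$ whenever $0<a_{ij}<1$;
\item $HFH\preceq(8\log n)HPH$.
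\end{enumerate}
\end{lemma}

\begin{proof}
For $S\subseteq\{1,\dots,n\}$ let $\kappa^S_{ij}$ be $1$ if $S$ contains exactly one of $i,j$ and $0$ otherwise. The distance matrix of points on a line is a nonnegative combination of these cut matrices. For a standard Gaussian vector $\gamma$ we have $|x|=\sqrt{\pi/2}\,\mathbb E|\langle\gamma,x\rangle|$, so $a=\sum_Sw_S\kappa^S$ for some $w_S\geq0$.

Put $t=4\log n$. Select each $S$ independently with probability $1-e^{-tw_S}$, and declare $i$ and $j$ equivalent if no selected set separates them. The resulting partition matrix $\Pi$ satisfies $\mathbb E\Pi_{ij}=e^{-ta_{ij}}$. Let $E$ be the event that all pairs with $a_{ij}\geq1/2$ are separated. Then $\Pr(E)\geq1-\binom n2e^{-t/2}\geq1/2$. Define $F=\mathbb E[\Pi\mid E]$.

If $a_{ij}\geq1/2$ then $F_{ij}=0$, and if $a_{ij}=0$ then $F_{ij}=1$. Harris's inequality \cite{Har60} states that increasing events in a product of two-point probability spaces are nonnegatively correlated. Both $E$ and $\{\Pi_{ij}=0\}$ are increasing in the family of selected sets. Hence $F_{ij}\leq e^{-ta_{ij}}<1-a_{ij}$ for $0<a_{ij}<1/2$, where we used $t>2$. This proves (i).

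The classical Laplace transform representations of $\sqrt u$ and $e^{-t\sqrt u}$ give, for $\rho\geq0$,
\[
 \rho-\frac{1-e^{-t\rho}}t=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-s\rho^2})(1-e^{-t^2/(4s)})\,s^{-3/2}\,ds.
\]
Take $\rho=a_{ij}$ and multiply the resulting matrix by $H$ on both sides. The Gaussian matrices $(e^{-sa_{ij}^2})$ are positive semidefinite, so $H(\mathbb E\Pi)H\preceq tHPH$. Partition matrices are also positive semidefinite, so $\Pr(E)F\preceq\mathbb E\Pi$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Part (i) is contained in Lemma~\ref{lem:apriori}. It remains to prove (ii) and (iii).

\medskip
\noindent\textbf{(ii).} Put $k=\sqrt n$, not necessarily an integer, and
\[
 t_n=\frac{(n-k)^2}{n-1}=n\,\frac{k-1}{k+1}=n-2k+\frac{2k}{k+1}.
\]
The asserted inequality is $T\geq-t_n$. For the product of two simplices we have $V=\Gamma=0$ and $\bar p=\bar q=k$, so $T=-t_n$ by \eqref{eq:T2}. We show that for large $n$ every sample with $T\leq-t_n$ is such a product.

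By Lemma~\ref{lem:apriori}, $\bar p+\bar q=O(n^{3/4})$. Apply Lemma~\ref{lem:random} to $a$ and $b$ to obtain $F$ and $G$, and set
\[
 d=\bar p+\bar q-\bar f-\bar g\geq0,\qquad y=\bar f+\bar g-2k,\qquad y_\pm=\max\{\pm y,0\}.
\]
Lemma~\ref{lem:random}(ii) gives $V(F,G)\leq64(\log n)^2V$. With $\omega=7000(\log n)^2$, Lemma~\ref{lem:tables} then yields
\begin{equation}\label{eq:transfer}
 \frac{\max\{\Gamma(F,G),0\}}n\leq\bar f\bar g-n+\omega V.
\end{equation}
We use this inequality twice. First, if $y<0$ then $\sqrt{\bar f\bar g}\leq k+y/2<k$, so that
\begin{equation}\label{eq:yminus}
 y_-\leq2\Bigl(k-\sqrt{\bar f\bar g}\Bigr)\leq\frac{2(n-\bar f\bar g)}k\leq\frac{2\omega V}k.
\end{equation}
Thus $y_-\leq o(1)V$ in all cases. Second, $\bar f\bar g-n\leq y(k+y/4)\leq o(n)\,y_+$, so \eqref{eq:transfer} gives $\Gamma(F,G)\leq o(n^2)(y_++V)$.

Since $F$ is positive semidefinite with unit diagonal, $f_i\leq(n\bar f)^{1/2}=o(n)$. Similarly $g_i=o(n)$. Lemma~\ref{lem:rows} therefore applies for large $n$ and gives
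\begin{equation}\label{eq:gamma}
 \frac{4\Gamma}{n(n-2)}\leq\Bigl(\frac23+o(1)\Bigr)d+o(1)(y_++V).
\end{equation}
Let $z=\bar p+\bar q-2k=y+d$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:mean}
 t_n-\frac{(n-\bar p)(n-\bar q)}{n-1}\geq\frac{z(n-k-z/4)}{n-1}\geq z-o(1)|z|.
\end{equation}
Substituting \eqref{eq:yminus}--\eqref{eq:mean} into \eqref{eq:T2}, we find for large $n$ that
\[
 0\geq T+t_n\geq(1-o(1))(V+y_+)+\Bigl(\frac13-o(1)\Bigr)d\geq\frac{V+y_++d}4.
\]
Hence $V=d=y_+=0$, and $y_-=0$ by \eqref{eq:yminus}.

From $d=0$ we get $P=F$ and $Q=G$. By Lemma~\ref{lem:random}(i) all distances are $0$ or $1$, so $P$ and $Q$ are partition matrices. Since $V=0$, their contingency table satisfies $n_{rs}=m_{rs}>0$ in the notation of Lemma~\ref{lem:tables}. Since $\bar p+\bar q=2k$,
\[
 \sum n_{rs}^2=\bar p\bar q\leq k^2=\sum n_{rs}.
\]
It follows that every cell count is one and that $\bar p=\bar q=k$. The table is thus a $k\times k$ array of ones, as required.

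\medskip
\noindent\textbf{(iii).} Let $h=\lceil\sqrt n\rceil$, $j=\lceil(h^2-n)^{1/2}\rceil$, and $n_1=h^2-j^2$. Then $0\leq n-n_1\leq2j=O(n^{1/4})$. For large $n$, take an $(h-j)\times(h+j)$ table of ones and add $n-n_1$ observations, each in a new row and a new column. Represent the rows and the columns by the vertices of two regular simplices with unit edges.

Then $P_{il}Q_{il}=0$ for $i\neq l$. Also $\Gamma\geq0$, because $p_i$ and $q_i$ both equal one on the added observations and are both constant and at least one on the others. By \eqref{eq:T1},
\[
 T\leq-\frac{n_1^2}{n(n-1)}(n_1-2h+1)=-n+2\sqrt n+O(n^{1/4}).
\]
Together with (ii), this shows that the minimum of $T$ is $-n+2\sqrt n+O(n^{1/4})$. Division by $n(n-3)$ completes the proof.
\end{proof}

\section{Spaces of negative type}\label{sec:negative}

For samples of negative type, write $K=HPH$ and $L=HQH$ as the Gram matrices of vectors $\phi_1,\dots,\phi_n$ and $\psi_1,\dots,\psi_n$. As in \cite{Lyo13},
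\begin{equation}\label{eq:tensor}
 V=\Bigl\|\sum_i\phi_i\otimes\psi_i\Bigr\|^2,
\end{equation}
where $\|\cdot\|$ is the Hilbert--Schmidt norm. The first lemma shows that $V$, $\bar p$, and $\bar q$ cannot all be small.

\begin{lemma}\label{lem:cube-lower}
If $a$ and $b$ have negative type and $n$ is sufficiently large, then
\[
 \Lambda:=V+\bar p+\bar q\geq\frac{n^{1/3}}{14}.
\]
\end{lemma}

\begin{proof}
We may assume $\Lambda\leq n^{1/3}$. Put $\mu_i=p_i+q_i$ and $S=\{i:\mu_i\leq4\Lambda\}$. Since $\sum\mu_i\leq n\Lambda$, we have $|S|\geq3n/4$. Define
\[
 D=\sum_{j\in S}\phi_j\otimes\psi_j,\qquad d_i=\langle D,\phi_i\otimes\psi_i\rangle=\sum_{j\in S}K_{ij}L_{ij}.
\]
We have $K_{ij}=P_{ij}-(p_i+p_j-\bar p)/n$, and similarly for $L$. For $j\in S$ and any $i$, both $|K_{ij}-P_{ij}|$ and $|L_{ij}-Q_{ij}|$ are therefore at most $\theta_i=2\max\{\mu_i,4\Lambda\}/n$. Consequently
\[
 d_i\geq\sum_{j\in S}P_{ij}Q_{ij}-\theta_i\mu_i-n\theta_i^2.
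\]
This gives $d_i\geq1-96\Lambda^2/n$ for $i\in S$ and $d_i\geq-6\mu_i^2/n$ for $i\notin S$. In particular $\|D\|^2=\sum_{i\in S}d_i\geq n/2$ for large $n$.

The principal submatrices of $K$ and $L$ indexed by $S$ have absolute row sums at most $12\Lambda$, and hence operator norms at most $12\Lambda$. The operator norm of $D$ is at most their geometric mean. Since $K_{ii},L_{ii}\leq2$, it follows that $|d_i|\leq24\Lambda$. For $i\notin S$ we conclude that
\[
 -d_i\leq\min\{24\Lambda,6\mu_i^2/n\}\leq12\mu_i\sqrt{\Lambda/n}.
\]
On the other hand, \eqref{eq:tensor} gives $\sum_id_i\leq\|D\|\sqrt V\leq\|D\|^2/2$ for large $n$. Hence
\[
 \frac n4\leq\frac{\|D\|^2}2\leq-\sum_{i\notin S}d_i\leq12n\Lambda\sqrt{\Lambda/n}.
\]
Thus $\Lambda^3\geq n/48^2$, which implies the claim.
\end{proof}

To match this bound we use many small product samples in place of one large one. Membership in the same small sample creates dependence, which a vanishing fraction of additional observations almost cancels.

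\begin{lemma}\label{lem:cube-upper}
For every sufficiently large $n$ there is a sample of size $n$ in a pair of finite metric spaces of strong negative type and diameter at most one such that $T\leq-n+O(n^{1/3})$.
\end{lemma}

\begin{proof}
Let $r$ be the power of two in $[n^{1/3},2n^{1/3})$, and let $\ell$ be the largest integer with $r\ell^2+(r-1)\ell\leq n$. Both $r$ and $\ell$ have order $n^{1/3}$. Increasing the terms one at a time, choose $\ell_1,\dots,\ell_r\in\{\ell,\ell+1\}$ so that
\[
 z=n-\sum_{m=1}^r\ell_m^2-(r-1)\ell
\]
satisfies $0\leq z\leq\max\{2\ell,r\}$. Take an orthonormal family consisting of vectors $e_{m,i}$, for $m\leq r$ and $i\leq\ell_m$, and vectors $u_1,\dots,u_z$. Let $(h_{sm})$ be a Hadamard matrix of order $r$ whose last row consists of ones. Set
\[
 v_m=\ell_m^{-1/2}\sum_ie_{m,i},\qquad w_s=r^{-1/2}\sum_mh_{sm}v_m,\qquad \varepsilon=(r\ell)^{-1/2},\qquad\rho=1-\varepsilon.
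\]
The $w_s$ are orthonormal, $\sum_sw_s\otimes w_s=\sum_mv_m\otimes v_m$, and $|\langle w_s,e_{m,i}\rangle|\leq\varepsilon$. The sample $(x_i,y_i)$ consists of
\begin{itemize}
\item the pairs $(e_{m,i},e_{m,j})$ for all $m\leq r$ and $i,j\leq\ell_m$;
\item $\ell$ copies of $(\rho w_s,-\rho w_s)$ for each $s<r$;
\item the pairs $(u_i,u_i)$ for $i\leq z$.
\end{itemize}
In each coordinate take the distance to be half the squared Euclidean distance. A nonzero distance equals $1$ or $\rho^2$, or lies within $\rho\varepsilon$ of $(1+\rho^2)/2$. Since $(1+\rho^2)/2+\rho\varepsilon=1-\varepsilon^2/2$, all nonzero distances lie in $[1/2,1]$ for large $n$. The triangle inequality therefore holds. Both metrics have negative type, because $HPH$ and $HQH$ are the Gram matrices of the centered $x_i$ and $y_i$.

With errors measured in the Hilbert--Schmidt norm,
\begin{align*}
 \sum_ix_i\otimes y_i
 &=\ell\,w_r\otimes w_r+(1-\rho^2)\ell\sum_{s<r}w_s\otimes w_s\\
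 &\qquad+\sum_m(\ell_m-\ell)\,v_m\otimes v_m+\sum_{i\leq z}u_i\otimes u_i\\
 &=\ell\,w_r\otimes w_r+O(\sqrt\ell).
\end{align*}
The sums $\sum x_i$ and $\sum y_i$ are
\[
 \sum_m\ell_m^{3/2}v_m\pm\rho\ell\sum_{s<r}w_s+\sum_{i\leq z}u_i=\ell^{3/2}r^{1/2}w_r+O(\ell^{3/2}).
\]
Since $n=r\ell^2+O(\ell^2)$, it follows that
\[
 \frac1n\Bigl(\sum_ix_i\Bigr)\otimes\Bigl(\sum_iy_i\Bigr)=\ell\,w_r\otimes w_r+O(\sqrt\ell).
\]
Thus $V=O(\ell)$ by \eqref{eq:tensor}. Moreover
\[
 \bar p=n-\sum_i|x_i|^2+\frac1n\Bigl|\sum_ix_i\Bigr|^2=O(\varepsilon r\ell)+O(\ell^4/n)=O(\ell),
\]
and likewise $\bar q=O(\ell)$. As $\Gamma\geq-n\bar p\bar q$, equation \eqref{eq:T2} gives $T\leq-n+O(\ell)$.

Finally, replace each metric by its convex combination with the discrete metric, giving the latter weight $n^{-2}$. The two spaces then have strong negative type. By bilinearity and Theorem~\ref{thm:max}, $T$ changes by $O(1)$.
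\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
The first assertion is Lemma~\ref{lem:apriori}. Since
\[
 \dU=-\frac1n+\frac{T+n-3}{n(n-3)},
\]
the upper estimate follows from Lemma~\ref{lem:cube-upper}. For the lower estimate we may assume $T\leq-n+2\sqrt n$, so that $\bar p+\bar q=o(n)$. Lemma~\ref{lem:rows} with $F=G=0$ gives $\Gamma\leq n^2(\bar p+\bar q)/6$. By \eqref{eq:T2} and Lemma~\ref{lem:cube-lower}, for large $n$,
\[
 T\geq-n-2+V+\Bigl(\frac13-o(1)\Bigr)(\bar p+\bar q)\geq-n-2+\frac{n^{1/3}}{56}.\qedhere
\]
\end{proof}

\section{Real-valued samples}\label{sec:real}

The maximum in Theorem~\ref{thm:max} is already attained on the real line. The minimum on the line is asymptotically one quarter of the minimum over all dimensions.

\begin{proposition}\label{prop:real}
For $n\geq4$ and real-valued samples in $\mathscr S_n(\mathcal A,\mathcal B)$,
\[
 \dU\geq-\frac n{4(n-1)(n-3)}\,\mathcal A\mathcal B.
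\]
The bound is attained whenever four divides $n$.
\end{proposition}

\begin{proof}
The distance matrix of points in $[0,1]$ is a convex combination of cut matrices, including the zero matrix. By bilinearity it suffices to consider samples in $\{0,1\}^2$. Let $n_{rs}$ be the cell counts.

For four such observations the statistic vanishes unless both coordinates split them two and two. By \eqref{eq:T1} it equals $2/3$ if the two splits coincide and $-1/3$ if they differ. This settles $n=4$. For general $n$, the statistic is the average of these values over all subsamples of size four \cite{HS16}. Put
\[
 u=n_{00}n_{11},\qquad v=n_{01}n_{10},\qquad\sigma=n_{00}+n_{11},\qquad\tau=n-\sigma.
\]
Counting subsamples gives
\[
 \dU=\frac{4\Phi}{n(n-1)(n-2)(n-3)},\qquad\Phi=(u-v)^2-u(\sigma-1)-v(\tau-1).
\]
Write $d=u-v$ and $x=(\sigma-\tau)/2$. Since $u\leq\sigma^2/4$ and $v\leq\tau^2/4$,
\[
 u+v=\frac\sigma n(2v+d)+\frac\tau n(2u-d)\leq\frac{n^2}8-\frac{x^2}2+\frac{2xd}n.
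\]
Hence
\[
 \Phi=d^2-dx-\frac{n-2}2(u+v)\geq-\frac{n^2(n-2)}{16}+d^2-\frac{2(n-1)}n\,dx+\frac{n-2}4\,x^2.
\]
The quadratic form in $(d,x)$ is nonnegative for $n\geq5$, which proves the bound. Equality holds when all four counts are $n/4$.
\end{proof}

\section{Concluding remarks}

Theorem~\ref{thm:max} gives the exact finite-sample replacement for the bound of \cite{Cam}. Theorem~\ref{thm:min}(i) shows that truncating the unbiased estimator at zero always changes it by less than $\mathcal A\mathcal B/(n-3)$, and part (iii) shows that this is asymptotically best possible. The second-order term of the minimum distinguishes Euclidean spaces from general spaces of strong negative type.

The threshold $n_0$ produced by our proof is very large, and we do not know whether Theorem~\ref{thm:min}(ii) holds for all $n\geq4$. We have also not found the exact Euclidean minimum when $n$ is not a square, or the constant in the $n^{-5/3}$ term of Theorem~\ref{thm:negative}.

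Without negative type the minimum does not tend to zero. If $a$ is the two-point distance matrix attaining Theorem~\ref{thm:max}, then $b_{ij}=1-a_{ij}/2$ for $i\neq j$ defines a metric with $\widetilde B=-\widetilde A/2$. The resulting value of $\dU$ tends to $-1/8$. It would be interesting to know whether this is the limiting minimum over all metric spaces of diameter at most one.

\begin{thebibliography}{ERV20}

\bibitem[BD00]{BD00}
R.~Bhatia and C.~Davis, \emph{A better bound on the variance}, Amer. Math. Monthly \textbf{107} (2000), 353--357.

\bibitem[BS21]{BS21}
T.~B. Berrett and R.~J. Samworth, \emph{USP: an independence test that improves on Pearson's chi-squared and the $G$-test}, Proc. R. Soc. A \textbf{477} (2021), 20210549.

\bibitem[\c{C}am23]{Cam}
J.~\c{C}amk{\i}ran, \emph{The maximum distance covariance of bounded random vectors}, arXiv:2306.17067.

\bibitem[ERV20]{ERV20}
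D.~Edelmann, D.~Richards, and D.~Vogel, \emph{The distance standard deviation}, Ann. Statist. \textbf{48} (2020), 3395--3416.

\bibitem[Har60]{Har60}
T.~E. Harris, \emph{A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc. \textbf{56} (1960), 13--20.

\bibitem[HS16]{HS16}
X.~Huo and G.~J. Sz\'ekely, \emph{Fast computing for distance covariance}, Technometrics \textbf{58} (2016), 435--447. The results used are Lemma~3.3 and Theorem~3.8 of arXiv:1410.1503.

\bibitem[Lov79]{Lov79}
L.~Lov\'asz, \emph{On the Shannon capacity of a graph}, IEEE Trans. Inform. Theory \textbf{25} (1979), 1--7.

\bibitem[Lyo13]{Lyo13}
R.~Lyons, \emph{Distance covariance in metric spaces}, Ann. Probab. \textbf{41} (2013), 3284--3305.

\bibitem[MJC24]{MJC}
B.~E. Monroy-Castillo, M.~A. J\'acome, and R.~Cao, \emph{Improved distance correlation estimation}, arXiv:2405.01958.

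\bibitem[RR07]{RR07}
A.~Rahimi and B.~Recht, \emph{Random features for large-scale kernel machines}, Advances in Neural Information Processing Systems \textbf{20} (2007).

\bibitem[Sch38]{Sch38}
I.~J. Schoenberg, \emph{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc. \textbf{44} (1938), 522--536.

\bibitem[SR13]{SR13}
G.~J. Sz\'ekely and M.~L. Rizzo, \emph{The distance correlation $t$-test of independence in high dimension}, J. Multivariate Anal. \textbf{117} (2013), 193--213.

\bibitem[SR14]{SR14}
G.~J. Sz\'ekely and M.~L. Rizzo, \emph{Partial distance correlation with methods for dissimilarities}, Ann. Statist. \textbf{42} (2014), 2382--2412.

\bibitem[SRB07]{SRB07}
G.~J. Sz\'ekely, M.~L. Rizzo, and N.~K. Bakirov, \emph{Measuring and testing dependence by correlation of distances}, Ann. Statist. \textbf{35} (2007), 2769--2794.

\end{thebibliography}

\end{document}
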